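# How Far Can a Narrow Decision Diagram Beat Linear Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much tighter a relaxed binary decision diagram (BDD) of width $W$ can be than the clique LP relaxation of the unweighted maximum independent set problem. The diagram is built by merging states, with the best variable ordering and the best merges. We show that for every $\varepsilon>0$, a constant width suffices to beat the LP by a factor $n^{1-\varepsilon}$ on certain large $n$-vertex graphs, and to beat the Lovász theta function by a factor $n^{1/2-\varepsilon}$ on others. The least width that gives the first separation lies between $2^{\Omega(1/\varepsilon)}$ and $2^{O((1/\varepsilon)\log(1/\varepsilon))}$. For zero-suppressed diagrams, a polynomial advantage over both relaxations first appears at width three. At width two the advantage is $O(\log n)$ on every graph.

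## 1. Introduction

A relaxation is usually judged against the other relaxations available for the same problem. Bergman et al. (2014) made such a comparison for the maximum independent set problem. In their experiments, relaxed BDDs of modest width often gave better bounds than a clique-based linear program (LP), even one strengthened by cutting planes. The improvements were by small factors, and this raises the question of how large they can be. Does a diagram with a fixed number of nodes per layer gain only a fixed factor?

Let $\alpha^*(G)$ be the value of the LP containing *all* clique inequalities of a graph $G$. Let $\beta_W(G)$ be the best bound that the compilation procedure of Bergman et al. can return with maximum width $W$. We study the *advantage*

$$\rho_W(n)=\max\{\alpha^*(G)/\beta_W(G) : G \text{ has at most } n \text{ vertices}\},$$

which lies between $1$ and $n$. We prove the following for fixed $W$ and large $n$.

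| Width | Lower bound on $\rho_W(n)$ | Upper bound on $\rho_W(n)$ |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $1$ | $O(\log n)$ |
| $3$ | $\Omega(n^{1/3}/\log n)$ | $O(n^{1/2}\log n)$ |
| large $W$ | $n^{1-O(\log\log W/\log W)}$ | $14W\,n^{1-1/(2\log_2W+1)}$ |

Thus a diagram with $O(n)$ nodes can attain nearly the largest conceivable advantage. The last row determines the distance of the exponent from $1$ up to a factor $O(\log\log W)$.

Semidefinite programming can also be beaten. Define $\rho^\vartheta_W(n)$ in the same way, with the Lovász number $\vartheta(G)$ in place of $\alpha^*(G)$. We show that $\rho^\vartheta_3(n)=\Omega(n^{1/5})$, and that $\rho^\vartheta_W(n)\ge n^{1/2-\varepsilon}$ for a constant $W=W(\varepsilon)$.

The lower bounds use specially constructed graphs, orderings and merges, and we do not claim that the usual heuristics find them. The upper bounds apply to every graph and to every rule for ordering and merging.

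We begin with related work and definitions. Next we construct a family of graphs that have good diagrams of constant width, and select members on which the two continuous relaxations are weak. A smaller construction handles width three. We then prove the upper bounds and close with open problems.

## 2. Previous Work

Relaxed decision diagrams are due to Andersen et al. (2007), and Bergman et al. (2011, 2014) developed them as a source of optimization bounds. Castro et al. (2022) survey the area. Recent work on independent sets concentrates on ordering and merging heuristics (Nafar and Römer 2024, Nafar et al. 2025).

The closest theoretical comparison with an LP that we know concerns coloring. Brand and Held (2024) show that the flow relaxation of van Hoeve (2022), taken over an exact diagram, gives the fractional chromatic number. Relaxed diagrams therefore cannot beat that LP. We know of no earlier estimate of the growth of $\rho_W(n)$ or $\rho_W^\vartheta(n)$ for fixed $W\ge2$.

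Both $\alpha^*$ and $\vartheta$ can exceed the independence number by a factor $n^{1-o(1)}$ (Feige 1997). This separates them from exact diagrams, but gives no control of the width. A relaxed diagram is an ordered relative of the recursive proofs of Chvátal (1977), and proofs that a graph has no large independent set are long in several settings (Lauria et al. 2017, Atserias et al. 2021). Our task is to combine a large gap with a very narrow proof.

We borrow some standard ideas. Joining copies of a graph by matchings goes back to Descartes (1954), and random matchings underlie the random lifts of Amit and Linial (2002). One upper bound rests on an inequality of the type studied by Erdős and Hajnal (1989). The other uses centroid decomposition, based on the lemma of Jordan (1869) that Bergman et al. apply when $G$ is a tree. We apply it to the diagram itself.

## 3. Relaxed BDDs and Continuous Relaxations

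Let $G=(V,E)$ have its vertices ordered by $<$. Two distinct vertices are *compatible* if they are nonadjacent, and $C(v)$ is the set of later vertices compatible with $v$. We write $[m]=\{1,\dots,m\}$.

A *diagram* for $G$ is a finite set of nodes $u$ with states $s(u)\subseteq V$. The root $r$ has state $V$, and the terminal $t$ is the only node with empty state. Every node $u\ne t$ lies in the layer $L_v$ with $v=\min s(u)$. It has a 0-arc to a node $b_0(u)$ and a 1-arc to a node $b_1(u)$, each of which is $t$ or lies in a later layer, such that

$$s(b_0(u))\supseteq s(u)\setminus\{v\},\qquad s(b_1(u))\supseteq s(u)\cap C(v). \tag{1}$$

The *width* is $\max_v|L_v|$. As in Bergman et al. (2014), diagrams are zero-suppressed, so an arc that skips a layer adds nothing to its width. Let $h(u)$ be the largest number of 1-arcs on a $u$–$t$ path. The *value* of the diagram is $h(r)$, and it bounds the size of every independent set. Formally, $\beta_W(G)$ is the least value of a diagram of width at most $W$, over all orderings.

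The *0-path* from $u$ starts at $u$ and follows 0-arcs to $t$. We use two facts throughout.

- The function $h$ does not increase along a 0-arc, and it decreases along a 1-arc.
- If $w\in s(u)$, the 0-path from $u$ contains exactly one node of $L_w$, and $w$ belongs to every state up to that node.

In particular, the 0-path from $r$ meets each layer $L_v$ in a *top node* $z(v)$.

The procedure of Bergman et al. keeps a pool of nodes. For each vertex $v$ in turn, it moves the nodes whose states contain $v$ into a layer. It merges nodes of that layer, taking unions of states, until at most $W$ remain, and then creates their successors. Nodes with equal states are identified.

**Lemma 1** *The least bound that this procedure can return, over all orderings and choices of nodes to merge, is $\beta_W(G)$.*

*Proof.* Every output of the procedure satisfies (1). Conversely, let $B$ be a diagram of width at most $W$, and run the procedure in the same order. We maintain for each node $p$ an image $\pi(p)$ in $B$ with $s(p)\subseteq s(\pi(p))$, starting with the root of $B$.

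When $p$ enters the layer of $v$, advance $\pi(p)$ along its 0-path to $L_v$. While the layer has more than $W$ nodes, two have the same image, and we merge them and keep that image. The $c$-successor of $p$ receives the image $b_c(\pi(p))$. When nodes with equal states are identified, keep the image with smaller $h$.

Every $c$-arc $(p,p')$ satisfies $h(\pi(p))\ge c+h(\pi(p'))$ when it is created, and later steps can only lower the right side. So the output has value at most that of $B$. □

The clique relaxation is

$$\alpha^*(G)=\max\Big\{\sum_{v\in V}x_v : x\ge0,\ \sum_{v\in Q}x_v\le1 \text{ for every clique } Q\Big\}.$$

If $\omega(G)$ is the clique number, then $\alpha^*(G)\ge |V|/\omega(G)$. If some random clique contains each vertex with probability at least $p$, then $\alpha^*(G)\le1/p$.

Let $J$ be the all-ones matrix. The Lovász number $\vartheta(G)$ is the maximum of $\langle J,X\rangle/\operatorname{tr}X$ over nonzero real matrices $X\succeq0$ that vanish on the edges of $G$. It satisfies $\vartheta(G)\le\alpha^*(G)$ (Lovász 1979), so $\rho_W^\vartheta\le\rho_W$.

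**Lemma 2** *If $G$ has a diagram of width $1$ and value $\beta$, then $V$ is a union of $\beta$ cliques. Hence $\rho_1(n)=1$.*

*Proof.* If $w\in C(v)$, the 0-path from $b_1(z(v))$ passes through $z(w)$, so $h(z(w))<h(z(v))$. The vertices with any given value $h(z(v))\in[\beta]$ therefore form a clique. □

## 4. Separation at Constant Width

Fix $k\ge2$ and a prime $q$, and let $D=k^2$. The vertex set is $V=\mathbb F_q^D$, so $n=q^D$. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and order $V$ lexicographically. Write $v_{<i}=(v_1,\dots,v_{i-1})$, and let $\delta(v,w)$ be the first coordinate in which $v$ and $w$ differ. Then

$$\delta(u,w)=\min\{\delta(u,v),\delta(v,w)\}\qquad\text{for } u<v<w. \tag{2}$$

The coordinates form $k$ *classes* according to their residues modulo $k$. Let $R(j)=\{j+k,j+2k,\dots\}\cap[D]$ be the later members of the class of $j$.

Let $\tau$ be any function that assigns an element of $\mathbb F_q$ to each pair consisting of a prefix and a vertex. In the graph $G_\tau$, vertices $v<w$ are compatible exactly when

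$$v_i=\tau(v_{<i},w)\quad\text{for all } i\in R(\delta(v,w)). \tag{3}$$

### 4.1 BDD Construction

Suppose two chosen vertices first differ in a coordinate $i\in R(j)$. By (3), no later vertex that first differs from them in coordinate $j$ is compatible with both. A diagram can record that coordinate $j$ is blocked without recording which vertices were chosen.

**Theorem 1** *For every $\tau$, the graph $G_\tau$ has a diagram of width at most $W_k=k^{k+2}+1$ and value at most $(kq)^k$.*

*Proof.* Call $K\subseteq[D]$ *admissible* if it meets each class in a proper, possibly empty, initial segment of that class. There are $k^k$ admissible sets.

In the layer of $v$ place a top node with state $\{w:w\ge v\}$. Also place a node $(v,i,K)$ for each $i\in[D]$ and each admissible $K\subseteq[i]$. Its state consists of the vertices $w\ge v$ that have a *witness* $u<v$ satisfying

$$\delta(u,v)=i,\qquad w\in C(u),\qquad \delta(u,w)\notin K.$$

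Each layer has at most $W_k$ nodes. For the moment we keep the nodes whose states omit $v$, and give them only a 0-arc. Bypassing them at the end produces a diagram with the same value. Note that if $(v,i,K)$ has a 1-arc, then $v$ has a witness and so $i\notin K$.

Arcs from the last layer go to $t$. Otherwise let $v'$ be the vertex after $v$, and let $d=\delta(v,v')$.

- The 0-arc of the top node goes to the next top node. Its 1-arc goes to $(v',d,\emptyset)$.
- The 0-arc of $(v,i,K)$ goes to $(v',i',K\cap[i'])$, where $i'=\min\{i,d\}$.
- The 1-arc of $(v,i,K)$ goes to $(v',d,K^+\cap[d])$, where $K^+=K\cup\{j:i\in R(j)\}$.

All these sets are admissible. We check (1), which is immediate for top nodes. Along a 0-arc, witnesses remain witnesses by (2).

For the 1-arc of $(v,i,K)$, let $w\in C(v)$ have witness $u$, and put $j=\delta(v,w)$. It suffices to show $j\notin K^+$, because $v$ is then a witness for $w$ at the head of the arc. Since $K^+\subseteq[i-1]$, we may assume $j<i$. Then $j=\delta(u,w)\notin K$. If $i\in R(j)$, then (3) gives

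$$u_i=\tau(u_{<i},w)=\tau(v_{<i},w)=v_i,$$

contrary to $\delta(u,v)=i$. So $j\notin K^+$.

Now take an $r$–$t$ path, and let $I$ be the set of vertices at which it uses a 1-arc. By (2), every node $(v,i,K)$ on the path has $i=\delta(u,v)$, where $u$ is the last member of $I$ before $v$. For $v\in I$ put

$$S(v)=\{\delta(v,w):w\in I,\ w>v\}.$$

We claim that $S(v)$ contains at most one coordinate of each class. Suppose instead that $i,j\in S(v)$ with $i\in R(j)$. Let $v^\circ$ be the first member of $I$ after $v$ with $\delta(v,v^\circ)=i$. Let $w\in I$ satisfy $w>v$ and $\delta(v,w)=j$, so that $w>v^\circ$.

By (2), $v^\circ$ first differs from its predecessor in $I$ in coordinate $i$. The 1-arc at $v^\circ$ therefore puts $j$ into $K^+$. All vertices from $v$ to $w$ agree before coordinate $j$. Hence every subsequent node of the path, up to the layer of $w$, has second component at least $j$ and keeps $j$ in its set $K$. At those nodes where a 1-arc is used, the second component is not in $K$ and so exceeds $j$. Thus consecutive members of $I$ from $v^\circ$ to $w$ agree in coordinate $j$. So do $v$ and $v^\circ$, which contradicts $\delta(v,w)=j$.

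Finally, $v\in I$ is determined by $S(v)$ and the values $v_j$ for $j\in S(v)$. Indeed, any later $w\in I$ differs from $v$ in the coordinate $\delta(v,w)\in S(v)$. Each of these values is at most $q-2$. Therefore $|I|\le(1+k(q-1))^k\le(kq)^k$. □

The count $W_k$ includes the bypassed nodes, so Theorem 1 does not depend on zero suppression.

### 4.2 Comparison with the Clique LP

A random choice of $\tau$ leaves only small cliques.

**Theorem 2** *There is a $\tau$ with $\omega(G_\tau)\le(7kq\ln n)^{k-1}$. Consequently, for fixed $k\ge2$ and all large $n$,*
$$\rho_{W_k}(n)\ge n^{1-2/k}.$$

*Proof.* Choose the values of $\tau$ independently and uniformly. The *rank* of a vertex set is the maximum of $|R(\delta(u,v))|$ over its pairs of distinct vertices, or $0$ if there are none. Let $c_\ell=(7k\ln n)^\ell$. Call a set *$\ell$-spread* if, for each $\ell'<\ell$, all its subsets of rank at most $\ell'$ have at most $c_{\ell'}q^{\ell'}$ elements.

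Fix $\ell\in[k-1]$, and put $c=c_{\ell-1}$ and $m=\lceil3kcq^\ell\ln n\rceil$. Fix an $\ell$-spread set $Q$ of size $2m$ and rank at most $\ell$. Let $U$ consist of its first $m$ vertices, and let $w\in Q\setminus U$. We show that

$$\Pr[\,w\text{ is compatible with no vertex of }U\,]\le n^{-3}. \tag{4}$$

If $R(\delta(u,w))=\emptyset$ for some $u\in U$, the probability is zero. Otherwise group the vertices $u\in U$ by $j=\delta(u,w)$ and the prefix $u_{<j+k}$. Every prefix of $u$ that occurs in (3) determines the group of $u$. Different groups therefore depend on disjoint sets of values of $\tau(\cdot,w)$.

Consider one group $\Gamma$, with $R(j)=\{i_1<\dots<i_p\}$ and $1\le p\le\ell$. Let $\xi$ count its vertices that are compatible with $w$, so that $\mathbb E\xi=|\Gamma|q^{-p}$. For $u,u'\in\Gamma$, possibly equal, let $\sigma\ge1$ be the largest index with $u_{<i_\sigma}=u'_{<i_\sigma}$. Given that $u$ is compatible with $w$, the probability that $u'$ is also compatible is at most $q^{-(p-\sigma)}$.

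The vertices of $Q$ with prefix $u_{<i_\sigma}$ form a set of rank at most $p-\sigma<\ell$, so there are at most $cq^{p-\sigma}$ of them. Summing over $\sigma$ gives $\mathbb E\xi^2\le pc\,\mathbb E\xi$, and hence

$$\Pr[\xi>0]\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac{|\Gamma|}{kcq^\ell}.$$

By independence of the groups, the probability in (4) is at most $\exp(-m/(kcq^\ell))\le n^{-3}$.

The events (4) for different $w$ are independent, so $Q$ is a clique with probability at most $n^{-3m}$. There are at most $n^{2m}$ choices of $Q$. With probability at least $1-(k-1)/n>0$, no such $Q$ is a clique for any $\ell$. Fix a $\tau$ with this property.

We show by induction that cliques of rank at most $\ell$ have at most $c_\ell q^\ell$ vertices. A clique of rank $0$ has at most one vertex, by (3). If the statement holds below $\ell$, then every clique is $\ell$-spread. A clique of rank at most $\ell$ then has fewer than $2m\le c_\ell q^\ell$ vertices. The case $\ell=k-1$ is the bound on $\omega(G_\tau)$.

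Together with Theorem 1, this gives

$$\frac{\alpha^*(G_\tau)}{\beta_{W_k}(G_\tau)}\ge\frac{q^{k^2}}{(7kq\ln n)^{k-1}(kq)^k}=\frac{n^{1-2/k+1/k^2}}{k^k(7k\ln n)^{k-1}}.$$

For general $n$, take a prime $q$ between $n^{1/D}/2$ and $n^{1/D}$, which loses only a constant factor. □

The largest $k$ with $W_k\le W$ is $\Theta(\log W/\log\log W)$. This gives the last lower bound in the table.

### 4.3 Comparison with the Theta Function

For the Lovász number we choose $\tau$ algebraically, so that we can estimate eigenvalues. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For $0\le l\le D$, let $P_l$ be the orthogonal projection onto the functions of the first $l$ coordinates. Its $(v,w)$ entry is $q^{l-D}$ if $v$ and $w$ agree in those coordinates, and $0$ otherwise. Thus $P_0=J/n$ and $P_D=I$.

**Theorem 3** *For fixed $k\ge4$ and every large prime $q$, there is a $\tau$ with $\vartheta(G_\tau)\ge4^{-k}n^{1/2-2/(k+1)}$. Consequently $\rho^\vartheta_{W_k}(n)\ge n^{1/2-3/k}$ for all large $n$.*

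*Proof.* Identify $\mathbb F_q^{k-1}$ linearly with the field of order $q^{k-1}$. Let $\gamma_1,\dots,\gamma_{k-1}$ be a basis of this field over $\mathbb F_q$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_q$.

Fix $j$ and let $p=|R(j)|$. For $\sigma\in[p]$, let $v^{(\sigma)}$ be the field element formed by the coordinates of $v$ strictly between $j+(\sigma-1)k$ and $j+\sigma k$. Declare vertices with $\delta(v,w)=j$ compatible when

$$v_{j+\nu k}+w_{j+\nu k}=\operatorname{Tr}\Big(\gamma_\nu\sum_{\sigma\le\nu}v^{(\sigma)}w^{(\sigma)}\Big)\quad\text{for all }\nu\in[p].$$

This condition is symmetric in $v$ and $w$. It has the form (3), because $v_{<j+\nu k}$ and $w$ determine both $j$ and the right side.

Let $A_j$ have entry $q^{p+j-1-D}$ at compatible pairs with $\delta(v,w)=j$, and $0$ elsewhere. Expanding in characters gives $A_j=\sum_{\theta\in\mathbb F_q^p}A_{j,\theta}$. Here $A_{j,\theta}$ is supported on the pairs with $\delta(v,w)=j$, where its entry is

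$$q^{j-1-D}\prod_{\sigma=1}^p\psi\big(\theta_\sigma(v_{j+\sigma k}+w_{j+\sigma k})\big)\,\psi\big(-\operatorname{Tr}(\eta_\sigma v^{(\sigma)}w^{(\sigma)})\big),\qquad \eta_\sigma=\sum_{\nu\ge\sigma}\theta_\nu\gamma_\nu.$$

We have $A_{j,0}=P_{j-1}-P_j/q$. Suppose the last nonzero entry of $\theta$ is $\theta_\nu$. Then $\eta_\sigma\ne0$ for all $\sigma\le\nu$, and $A_{j,\theta}$ is the Kronecker product of:

- the identity on the coordinates before $j$, and $(J-I)/q$ on coordinate $j$;
- for each $\sigma\le\nu$, a Fourier matrix of order $q^{k-1}$ divided by $q^{k-1}$, which has norm $q^{-(k-1)/2}$;
- for each $\sigma\le\nu$, a rank-one matrix of norm $1$ on coordinate $j+\sigma k$;
- $J/q$ on each coordinate after $j+\nu k$.

Hence $\|A_{j,\theta}\|\le q^{-\nu(k-1)/2}$ and $A_{j,\theta}=P_{j+\nu k}A_{j,\theta}P_{j+\nu k}$. There are fewer than $q^\nu$ such $\theta$, and the sum of their matrices is real and symmetric. It follows that

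$$A_j\succeq P_{j-1}-\frac1qP_j-\sum_{\nu=1}^p q^{-\nu(k-3)/2}P_{j+\nu k}. \tag{5}$$

Define $\mu>0$ by $\mu^{k+1}=4q^{-(k-3)/2}$, so that $2/q\le\mu\le1$ for large $q$. Let

$$X=\sum_{j=1}^D\mu^{j-1}A_j+\mu^DP_D.$$

After substituting (5), the coefficient of $P_0$ is $1$. For $l\in[D]$, the coefficient of $P_l$ is at least

$$\mu^l\Big(1-\frac1{\mu q}-\sum_{\nu\ge1}\mu^{-\nu k-1}q^{-\nu(k-3)/2}\Big)\ge\mu^l\Big(1-\frac12-\sum_{\nu\ge1}4^{-\nu}\Big)>0.$$

Thus $X\succeq P_0$, and so $\langle J,X\rangle\ge n$. Also $X$ vanishes on edges and has trace $n\mu^D$. Therefore

$$\vartheta(G_\tau)\ge\mu^{-D}\ge4^{-k}n^{1/2-2/(k+1)}.$$

Divide by the bound $k^kn^{1/k}$ of Theorem 1, and choose $q$ as in Theorem 2. □

## 5. Separation at Width Three

One level of blocking already gives a polynomial advantage.

**Theorem 4** *We have $\rho_3(n)=\Omega(n^{1/3}/\log n)$ and $\rho_3^\vartheta(n)=\Omega(n^{1/5})$.*

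The proof uses graphs with $q$ *blocks*, each consisting of $M$ *cells* of $q$ vertices. Fix a perfect matching between every two cells in different blocks. Two vertices are compatible exactly when they lie in the same cell or are matched.

**Lemma 3** *Every such graph has $\beta_3(G)\le2q-1$.*

*Proof.* Order the vertices so that blocks and cells are intervals. The layer of $v$ has three nodes.

- The state of $z(v)$ is $\{w:w\ge v\}$.
- The state of $y(v)$ consists of $v$ and the later vertices of its cell.
- The state of $x(v)$ consists of $s(y(v))$ and all vertices of later blocks that are matched to a vertex preceding $v$ in its cell.

If $v'$ follows $v$ in the same cell, the successors $(b_0,b_1)$ are

$$z(v)\to(z(v'),x(v')),\qquad x(v)\to(x(v'),y(v')),\qquad y(v)\to(y(v'),y(v')).$$

If $v$ ends its cell, read $z(v')$ as the next top node, $x(v')$ as the first top node of the next block, and $y(v')$ as $t$. A node that does not exist is also read as $t$.

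Condition (1) holds at the 1-arc of $x(v)$ because a vertex of a later block is matched to only one vertex of the cell. It is immediate at the other arcs. A path uses at most one 1-arc from a top node in each block. Once it uses any other 1-arc, it selects nothing beyond the current cell. Its value is therefore at most $(q-1)+q$. □

*Proof of Theorem 4.* First let $M=q$, so that $n=q^3$, and choose the matchings independently and uniformly. A clique has its vertices in distinct cells. Among $m$ vertices in distinct cells, at least $m(m-q)/2$ pairs lie in different blocks. These pairs are matched independently, each with probability $1/q$. The expected number of $m$-cliques is thus at most $n^me^{-m(m-q)/(2q)}$, which is less than $1$ when $m>q+2q\ln n$. Some choice therefore has $\omega(G)=O(q\log q)$ and $\alpha^*(G)=\Omega(q^2/\log q)$. Lemma 3 gives the first claim.

Next let $q$ be prime and $M=q^3$, so that $n=q^5$. The vertices are the pairs $(p,g)\in\mathbb F_q^4\times\mathbb F_q$, with cell $p$ and block $p_1$. Match $(p,g)$ and $(p',g')$ in different blocks when $g+g'=\langle p,p'\rangle$.

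Let $A'$ be the indicator matrix of this equation on all pairs, and let $A''$ be its restriction to pairs with $p_1=p_1'$. We use the projections $P_l$ with $D=5$. Then

$$A'=q^4P_0+\sum_{\theta\ne0}\big[\psi(-\theta\langle p,p'\rangle)\big]_{p,p'}\otimes\big[\psi(\theta g)\psi(\theta g')/q\big]_{g,g'}.$$

The terms of the sum have norm $q^2$, mutually orthogonal row spaces, and mutually orthogonal column spaces. So $\|A'-q^4P_0\|\le q^2$. The same calculation within each block gives $\|A''-q^3P_1\|\le q^{3/2}$. Since $P_4\succeq P_1$,

$$X=A'-A''+q^3P_4+2q^2I\succeq q^4P_0.$$

The matrix $X$ vanishes on edges and has diagonal entries $3q^2$. Hence $\vartheta(G)\ge q^2/3$, and Lemma 3 gives $\vartheta(G)/\beta_3(G)\ge n^{1/5}/6$. Rounding $q$ extends both claims to all large $n$. □

## 6. Limits on the Advantage

### 6.1 Arbitrary Width

The width in Theorem 2 grows quickly with $k$. We now show that exponential growth is necessary.

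**Theorem 5** *For $W\ge2$, every $n$-vertex graph $G$ can be covered by at most*
$$14W\,n^{1-1/(2\log_2W+1)}\,\beta_W(G)$$
*cliques. In particular, this number bounds $\alpha^*(G)$.*

The proof repeatedly halves the width. We find a large vertex set on which the diagram contains two subdiagrams, one above and one below a threshold value of $h$. They share no nodes, so one of them is narrow.

**Lemma 4** *Let $u$ be a node of a diagram, and let $\emptyset\ne X\subseteq s(u)$. Then $G[X]$ has a diagram of value at most $h(u)$. Its layer for $v\in X$ consists of the nodes of $L_v$ reachable from $u$ by paths that use 1-arcs only in layers of $X$.*

*Proof.* Give each such node $x$ the state $s(x)\cap X$. Extend each of its arcs along 0-arcs until it reaches a layer of $X$ or $t$. Obtain the root from $u$ in the same way. The bypassed layers remove only vertices outside $X$, so (1) is preserved. □

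**Lemma 5** *Suppose $G$ has $N$ vertices, no clique larger than $a$, and a diagram of width at most $W$ and value at most $\beta$, where $W\ge2$. Then some induced subgraph with at least $N/(9a\beta W)^2$ vertices has a diagram of width at most $W/2$ and value at most $\beta$.*

*Proof.* If $N<4a\beta$, a single vertex suffices. Otherwise let $\Delta=\lceil N/(8a\beta W)\rceil$. Classify the nonterminal nodes by the length of their 0-paths modulo $\Delta$. Let $F$ consist of the smallest of the $\Delta$ classes, together with $r$. Then

$$|F|\le NW/\Delta+1\le9a\beta W^2,$$

and $F$ meets any $\Delta$ consecutive nonterminal nodes of a 0-path. Define

$$\varphi(v)=\min\{h(u):u\in F,\ v\in s(u)\}\in[\beta].$$

Call a pair $v<w$ *near* if, for some $x\in L_v$, one of the first $\Delta-1$ nodes of the 0-path from $b_1(x)$ lies in $L_w$. Each $v$ is the first member of at most $W(\Delta-1)\le N/(8a\beta)$ near pairs. If $v<w$ are compatible and not near, then

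$$h(x)>\varphi(w)\quad\text{for every }x\in L_v\text{ with }w\in s(x). \tag{6}$$

Indeed, the first $\Delta$ nodes of the 0-path from $b_1(x)$ all have $w$ in their states, and one of them is in $F$.

Choose a set $U$ of at least $N/\beta\ge4a$ vertices on which $\varphi$ has a constant value $f$. By Turán's theorem, $U$ contains at least

$$\frac{|U|^2}{2a}-\frac{|U|}2\ge\frac{3|U|^2}{8a}$$

compatible pairs. At most $|U|^2/(8a)$ of them are near. So for some $w\in U$, at least $|U|/(4a)$ earlier vertices of $U$ are compatible with $w$ and not near it.

Group these vertices by a node of $F$ that attains the minimum defining $\varphi$. We obtain a node $u$ with $h(u)=f$ and a set $Y\subseteq s(u)$ of such vertices, with $|Y|\ge N/(36a^2\beta^2W^2)$.

Call a node *low* if $h\le f$, and *high* otherwise. Every layer has at most $W/2$ low nodes or at most $W/2$ high nodes. Choose $X\subseteq Y$ with $|X|\ge|Y|/2$ so that the same alternative holds in all layers of $X$.

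In the first case, apply Lemma 4 to $u$ and $X$. Every node reachable from $u$ is low, so the width is at most $W/2$. In the second case, apply Lemma 4 to $r$ and $X$. Since $w\in C(v)$ for all $v\in X$, every retained nonterminal node has $w$ in its original state. By (6) it is high, and again the width is at most $W/2$. □

*Proof of Theorem 5.* Let $\beta=\beta_W(G)$ and $\lambda=\lfloor\log_2W\rfloor$. Consider an induced subgraph with $N$ vertices and clique number $a$. By Lemma 4 it has a diagram of width at most $W$ and value at most $\beta$. Applying Lemma 5 $\lambda$ times, and then Lemma 2, gives

$$N\le a\beta(9a\beta W)^{2\lambda}\le(9a\beta W)^{2\lambda+1}.$$

Thus any $N$ vertices contain a clique of size at least $N^\gamma/(9\beta W)$, where $\gamma=1/(2\lambda+1)\le1/3$. Remove maximum cliques one at a time, dividing a unit cost equally among the vertices of each. The total cost is at most

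$$\sum_{N=1}^n9\beta WN^{-\gamma}\le\frac{9\beta Wn^{1-\gamma}}{1-\gamma}\le14\beta Wn^{1-\gamma}.\qquad\square$$

Theorems 2 and 5 combine as follows.

**Corollary 1** *As $\varepsilon\to0$, the least $W$ such that $\rho_W(n)\ge n^{1-\varepsilon}$ for all large $n$ is at least $2^{\Omega(1/\varepsilon)}$ and at most $2^{O((1/\varepsilon)\log(1/\varepsilon))}$.*

### 6.2 Small Width

A different argument is stronger for very small $W$. It shows that width three in Theorem 4 cannot be reduced.

**Theorem 6** *Let $G$ have $n$ vertices, let $W\ge2$, and put $\Lambda=1+\log_2(nW)$. Then*
$$\alpha^*(G)\le12\,\big(8\Lambda\,\beta_W(G)\big)^{W-1}.$$
*Consequently $\rho_W(n)\le96\Lambda\,n^{1-1/(W-1)}$.*

*Proof.* Take a diagram of width at most $W$ and value $\beta=\beta_W(G)$ in which every node is reachable from $r$. We construct a random clique in three steps.

*Anchors.* The 0-arcs form a forest on the nonterminal nodes. Every tree has a node whose removal leaves components of at most half its size (Jordan 1869). Remove such a node from each component and recurse. Let $Z(u)$ be the set of nodes removed from components containing $u$, and let $Z(t)=\emptyset$. Then $|Z(u)|\le\Lambda$. In any connected set of nodes, the first one removed lies in $Z(u)$ for every $u$ in the set.

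For $y\in L_w$ with $y\ne z(w)$, consider the nodes whose states contain $w$ and whose 0-paths contain $y$. They form a connected set, and we call its first removed node the *anchor* of $y$. The anchor of every top node is $r$. In both cases the anchor has $w$ in its state and $y$ on its 0-path. Hence distinct nodes of a layer have distinct anchors.

*Marking.* Mark $r$, and mark every other nonterminal node independently with probability $1/\Lambda$. Call $v$ *kept* if the anchors of all nodes of $L_v$ are marked, and no other node of $\bigcup_{x\in L_v}Z(b_1(x))$ is marked. Since $\Lambda\ge2$, this has probability at least

$$\Lambda^{1-W}(1-1/\Lambda)^{W\Lambda}\ge\Lambda^{1-W}4^{-W}.$$

Compatible kept vertices $v<w$ have the following property.

> (∗) Let $x\in L_v$ with $w\in s(x)$, and let $y\in L_w$ lie on the 0-path from $b_1(x)$. Then some $x'\in L_v$ has the same anchor as $y$. Moreover $w\in s(x')$, and $y$ lies on the 0-path from $x'$.

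To see this, note that the anchor of $y$ is either $r$ or a marked member of $Z(b_1(x))$. As $v$ is kept, it is the anchor of some $x'\in L_v$. Its 0-path passes through $x'$ and then $y$, and all states up to $y$ contain $w$.

*Labels.* For each $v$, let $e(v)$ be the first node on the 0-path from $b_1(z(v))$ that also lies on the 0-path from some node of $L_v$. It exists because $t$ qualifies. Choose such a node $x^*(v)\in L_v$, taking $z(v)$ if possible, and put $m(v)=h(e(v))$. Then

$$0\le m(v)<h(z(v))\le\beta,\qquad m(v)\le h(x^*(v)). \tag{7}$$

Say that $v$ has type 1 if $x^*(v)=z(v)$. Otherwise it has type 2 if $h(x^*(v))>m(v)$, and type 3 if $h(x^*(v))=m(v)$. Nodes of $L_v$ other than $z(v)$ and $x^*(v)$ are *ordinary*.

Independently give every node a label, which is a star with probability $1/2$ and is otherwise uniform in $[\beta]$. Choose a type and a number $m\in\{0,\dots,\beta-1\}$ uniformly. Let $Q$ be the set of kept vertices $v$ of that type with $m(v)=m$. For types 2 and 3, require in addition that the anchor of $x^*(v)$ is starred, and that the anchor of each ordinary $x\in L_v$ has label $h(x)$. Every vertex lies in $Q$ with probability at least

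$$\Lambda^{1-W}4^{-W}\cdot\frac1{3\beta}\cdot\frac12(2\beta)^{2-W}=\frac1{12(8\Lambda\beta)^{W-1}}.$$

It remains to show that $Q$ is a clique. Suppose $v<w$ in $Q$ are compatible, and apply (∗) with $x=z(v)$. The node $y$ lies on the 0-paths from both $b_1(z(v))$ and $x'$. It therefore comes at or after $e(v)$, so $h(y)\le m$. By (7), $y\ne z(w)$. This rules out type 1, in which $e(v)$ lies on the 0-path from $r$.

For the other types, the labels force nodes of $L_v$ and $L_w$ with a common anchor to be of the same kind. They are both top nodes, or they are $x^*(v)$ and $x^*(w)$, or they are both ordinary and have equal $h$. If $y$ is ordinary, then $h(x')=h(y)\le m$. If $y=x^*(w)$, then the type is 3 and $h(x')=m$.

So some $x\in L_v$ has $w\in s(x)$ and $h(x)\le m$. Choose one with least $h$, and apply (∗) again. Now $h(y)<h(x)\le m$, so $y$ is ordinary by (7). Then $w\in s(x')$ and $h(x')=h(y)<h(x)$, contrary to the choice of $x$. This proves the first claim.

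For the second, use $\alpha^*(G)\le n$ to write $\alpha^*(G)\le\alpha^*(G)^{1/(W-1)}n^{1-1/(W-1)}$, and apply the first claim. □

At width three, Theorem 6 gives $\alpha^*(G)=O(\beta_3(G)^2\log^2n)$. The exponent of $\beta_3$ cannot be lowered. The second family in Theorem 4 has $n=q^5$, $\beta_3(G)<2q$ and $\alpha^*(G)\ge q^2/3$.

## 7. Conclusions

The experimental advantage of relaxed BDDs over clique relaxations has a strong worst-case counterpart. With suitable orderings and merges, three nodes per layer can beat both the full clique LP and the Lovász number by a polynomial factor, while two nodes per layer cannot. A larger constant width can beat the LP by a factor $n^{1-\varepsilon}$, and that width must be at least exponential in $1/\varepsilon$.

Several gaps remain. We have not removed the factor $\log(1/\varepsilon)$ in Corollary 1, found the order of $\rho_2(n)$, or located the exponent for width three between $1/3$ and $1/2$. We also do not know whether constant width can beat the Lovász number by more than $\sqrt n$.

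The diagrams in our constructions merge nodes according to which parts of the remaining graph have become unavailable. It may be worth testing a merging heuristic based on this criterion against those based on path length and state size.
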